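\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bO}{\mathbf{\Omega}}
\newcommand{\ft}{\widetilde f}
\newcommand{\tht}{\widetilde\theta}
\newcommand{\sh}{\widehat\sigma_n}
\newcommand{\ep}{\epsilon_{n,r}}
\newcommand{\es}{\epsilon_{n,r,\infty}}

\title{A Short Proof of Supremum Norm Posterior Contraction and Credible Band Coverage in Multivariate Spline Regression}
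\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For multivariate regression with unknown error variance, Yoo and Ghosal showed that a normal prior on tensor-product B-spline coefficients gives optimal $L_\infty$-contraction rates for an anisotropic regression function and its mixed partial derivatives. They also showed that inflated $L_\infty$-credible bands have frequentist coverage. We give a short and elementary proof of both theorems in full generality. The bias of the posterior mean is bounded by comparison with a single Taylor polynomial, so spline approximation theory is not needed. Neither are chaining, Slepian's lemma or Gaussian concentration, and consistency for the error variance becomes a corollary. The proof also shows that a constant inflation factor suffices for sub-Gaussian errors at every fixed credibility level, and that random designs need no extra smoothness.
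\end{abstract}

\section{Introduction}

Suppose that we observe
\begin{equation}\label{eq:model}
Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
at fixed or random points $X_i\in[0,1]^d$, and model the errors as independent $\mathrm N(0,\sigma^2)$ variables with $\sigma$ unknown. Expand $f$ in tensor products of B-splines and put a normal prior on the coefficients. The scale $\sigma$ is either estimated (empirical Bayes) or given a prior of its own (hierarchical Bayes).

Yoo and Ghosal \cite{YG} analyzed this procedure when the true errors are sub-Gaussian and the true function $f_0$ has anisotropic H\"older smoothness. Their main results are Theorems 4.4 and 5.3 of that paper. The first gives the optimal $L_\infty$-contraction rate for $f$ and its mixed partial derivatives. The second says that an inflated $L_\infty$-credible ball covers the truth and, apart from the inflation factor, has a radius of the same order. Our purpose is to prove these two theorems more simply.

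Earlier $L_\infty$-contraction rates, in white noise and density estimation, are due to Gin\'e and Nickl \cite{GN} and Castillo \cite{Castillo}. The results of \cite{YG} were later applied to modes \cite{YGmode} and filaments \cite{LG}. Yoo and van der Vaart \cite{YV} built adaptive univariate bands from the Gram matrix bounds of \cite{YG} and a volume-of-tube formula. Yang et al.\ \cite{YBP} treated Gaussian process priors with known variance through equivalent kernels and Gaussian comparison. Yano and Kato \cite{YK} bounded coverage errors through a Bernstein--von Mises theorem and a high-dimensional central limit theorem. For least squares splines, local and uniform bounds are given in \cite{ZSW,Huang,CC,CFF}; there the bias is controlled through the error of a spline approximant of $f_0$. The only proof we know of the two theorems in their full generality is the original one.

That proof approximates $f_0$ and its derivatives by a tensor-product quasi-interpolant and computes the matrices that differentiate a spline. It bounds the Gram matrix by multivariate integration by parts and then proves entrywise decay of its inverse. Suprema are bounded above by chaining and Gaussian concentration, and below by Slepian's lemma. The variance $\sigma^2$ is handled by a separate calculation of moments of quadratic forms.

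Three observations let us dispense with these steps. First, the posterior mean reproduces polynomials, up to a small effect of the prior. To bound its bias at $x$ we may therefore subtract the Taylor polynomial of $f_0$ at $x$. This polynomial is already a spline and has exactly the right derivatives at $x$. It is a poor approximation far from $x$, but a geometric series absorbs the loss (Lemma~\ref{lem:bias}). Second, all the estimates we need on the basis and the design follow from comparing norms of a polynomial on a single cell of the knot grid (Lemma~\ref{lem:cell}). They reduce the suprema to maxima of finitely many variables. Third, the posterior mean does not involve $\sigma$. It can be analyzed first, and consistency for $\sigma$ then follows from the law of large numbers.

The individual devices are classical. Polynomial reproduction is the standard route to the bias of local polynomial estimators \cite[Section 1.6]{Tsybakov}, and equivalent-kernel analyses of univariate splines are close in spirit \cite{Nychka,SK}. Expanding the inverse of a banded matrix in polynomials of the matrix is the idea of Demko et al.\ \cite{DMS}, which \cite{YG} also uses; for the geometric series form see, for instance, \cite[Appendix D.2]{Peng}. Local stability of B-splines is due to de Boor (see \cite{deBoor}), and cellwise comparison of norms is used by Huang \cite{Huang}. Our lower bound on the credible radius restricts the posterior to a grid, as in \cite{YG}, and then uses the one-dimensional case of Anderson's inequality \cite{Anderson}. A bound of the same type for coefficient vectors is in \cite[Theorem 2.1]{YK}. What we add is an arrangement of these devices that makes the rest unnecessary. Beyond elementary analysis and probability, we quote only the basic B-spline facts (B1) and (B2) below.

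Section~\ref{sec:assump} fixes the assumptions and Section~\ref{sec:prior} records the posterior. Sections~\ref{sec:rates} and~\ref{sec:cred} state the results, of which Theorems~\ref{th:sup} and~\ref{th:band} are the main ones. The pointwise results are included because they cost only a few more lines. We do not revisit the convergence rate for $\sigma$ or the $L_2$-credible balls of \cite{YG}, which the main theorems do not use. Section~\ref{sec:proofs} gives the proofs, and the Appendix proves three deterministic lemmas.

\section{Assumptions and preliminaries}\label{sec:assump}

For vectors, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the Euclidean, $\ell_1$- and maximum norms. For functions on $[0,1]^d$, $\|\cdot\|_\infty$ is the supremum norm. Symmetric matrices are ordered as quadratic forms. For $s\in\mathbb N_0^d$ put $D^s=\partial_d^{s_d}\cdots\partial_1^{s_1}$, $x^s=\prod_kx_k^{s_k}$ and $s!=\prod_ks_k!$. The $k$th unit vector is $e_k$.

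We write $\lesssim$ for an inequality that holds for all large $n$ up to a constant factor, and $\asymp$ for a two-sided one. Constants may depend on the fixed quantities in the assumptions, including $R$ below. They never depend on $n$, on $f_0$, or on the point, cell or spline under consideration.

\begin{definition}\label{def:holder}
Let $\alpha\in\mathbb N^d$, $\alpha^*=d/\sum_k\alpha_k^{-1}$ and $\Lambda=\{s\in\mathbb N_0^d:\sum_ks_k/\alpha_k<1\}$. As in \cite{YG}, the anisotropic H\"older norm is
\[
\|f\|_{\alpha,\infty}=\max_{s\in\Lambda}\Big\{\|D^sf\|_\infty+\sum_{k=1}^d\|\partial_k^{\alpha_k-s_k}D^sf\|_\infty\Big\}.
\]
\end{definition}

We recall the univariate B-splines $B_1,\dots,B_{N+q}$ of order $q$ with knots
\[
t_{1-q}\le\dots\le t_0=0<t_1<\dots<t_{N+1}=1\le\dots\le t_{N+q}.
\]
The knot intervals are $[t_{l-1},t_l)$, $1\le l\le N+1$, with the last one closed at $1$. The following facts can be found in \cite[Chapter IX]{deBoor}.
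\begin{itemize}
\item[(B1)] The $B_j$ are nonnegative and sum to one on $[0,1]$. On the $l$th knot interval they are polynomials of degree less than $q$, and all but $B_l,\dots,B_{l+q-1}$ vanish.
\item[(B2)] (Marsden's identity \cite{Marsden}.) For $y\in[0,1]$ and $x\in\mathbb R$,
\[
(y-x)^{q-1}=\sum_jB_j(y)\prod_{u=1}^{q-1}(t_{j-u}-x).
\]
\end{itemize}

In direction $k$ we use a fixed order $q_k\ge\alpha_k$ and $N_k$ interior knots, which gives $J_k=N_k+q_k$ B-splines. The knots are quasi-uniform, so every knot interval has length $\asymp1/J_k$. The spacings outside $[0,1]$ are $O(1/J_k)$; usually they are zero. Put $J=\prod_kJ_k$ and $\bJ^s=\prod_kJ_k^{s_k}$.

From now on $B_j$, with $j=(j_1,\dots,j_d)$, denotes a tensor product of these functions, and $b(x)=(B_j(x))_j\in\mathbb R^J$. A \emph{cell} $I_l$, with $l=(l_1,\dots,l_d)$, is a product of knot intervals. By (B1), only the $Q=\prod_kq_k$ indices in
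\[
A_l=\{j:\ l_k\le j_k<l_k+q_k\text{ for all }k\}
\]
contribute on $I_l$. Each $j$ lies in at least one and at most $Q$ of the sets $A_l$. Splines are differentiated cell by cell.

\begin{assumption}\label{as:truth}
Under $P_0$, model \eqref{eq:model} holds with $f=f_0$, where $\|f_0\|_{\alpha,\infty}\le R$. The errors are i.i.d.\ from a fixed law with mean $0$ and variance $\sigma_0^2>0$, and $\E_0e^{t\varepsilon_1}\le e^{\kappa^2t^2/2}$ for some $\kappa$ and all $t\in\mathbb R$. For some distribution function $G$ with a positive continuous density on $[0,1]^d$, one of the following holds:
\begin{itemize}
\item[(i)] the $X_i$ are fixed, and their empirical distribution function satisfies $\|G_n-G\|_\infty=o(\prod_kN_k^{-1})$;
\item[(ii)] the $X_i$ are i.i.d.\ from $G$ and independent of the errors.
\end{itemize}
\end{assumption}

This is Assumption 1 of \cite{YG}, without its requirement that $\alpha^*>d/2$ in case (ii). It is in force throughout, and all limits are uniform over $\|f_0\|_{\alpha,\infty}\le R$.

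We fix a derivative order $r\in\Lambda$, with $r=0$ giving $f$ itself. The dimensions always satisfy one of
\begin{align}
J_k&\asymp n^{\alpha^*/\{\alpha_k(2\alpha^*+d)\}},&&k=1,\dots,d,\label{eq:JP}\\
J_k&\asymp(n/\log n)^{\alpha^*/\{\alpha_k(2\alpha^*+d)\}},&&k=1,\dots,d.\label{eq:JS}
\end{align}
With $\beta=\alpha^*(1-\sum_kr_k/\alpha_k)/(2\alpha^*+d)$, the target rates are $\ep=n^{-\beta}$ and $\es=(\log n/n)^\beta$. Put
\[
\delta_n=\max_kJ_k^{-\alpha_k},\qquad\tau_n=\bJ^r\sqrt{J/n}.
\]
Under either choice $J_k\asymp\delta_n^{-1/\alpha_k}$ and $J\asymp\delta_n^{-d/\alpha^*}$. Substitution gives
\begin{equation}\label{eq:balance}
\bJ^r\delta_n\asymp\tau_n\asymp\ep\ \text{ under \eqref{eq:JP}},\qquad
\bJ^r\delta_n\asymp\tau_n\sqrt{\log n}\asymp\es\ \text{ under \eqref{eq:JS}}.
\end{equation}
In both cases $J/n\lesssim\delta_n$, and both $J$ and $n/J$ grow at least like a power of $n$.

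The design enters only through a count. Cut every cell into $L^d$ congruent boxes, where $L$ is a constant that will be chosen in Lemma~\ref{lem:cell}. Then
\begin{equation}\label{eq:count}
\text{the number of design points in each box is }\asymp n/J.
\end{equation}
Indeed, each box has $G$-measure $\asymp1/J$. In case (i), inclusion--exclusion over its corners shows that its empirical measure differs from this by at most $2^d\|G_n-G\|_\infty=o(1/J)$. In case (ii), Chernoff's bound puts all $O(J)$ binomial counts within a factor $2$ of their means, outside an event of probability $O(Je^{-cn/J})\to0$. We may then condition on the design. It therefore suffices to treat fixed designs satisfying \eqref{eq:count}.

\section{Prior and conjugate posterior}\label{sec:prior}

The prior is that of \cite{YG}: $f=b^T\theta$ with $\theta\mid\sigma\sim\mathrm N_J(\eta,\sigma^2\bO)$. Here $\|\eta\|_\infty\lesssim1$, $c_1\bI\le\bO\le c_2\bI$ for positive constants $c_1,c_2$, and $\bO^{-1}$ is banded. The last condition means that its $(j,j')$ entry vanishes when $\|j-j'\|_\infty>w$, for a fixed integer $w$. We may take $w\ge\max_kq_k$.

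Let $\bB$ be the $n\times J$ matrix with rows $b(X_i)^T$, and define
\[
\bH=\bB^T\bB+\bO^{-1},\qquad\tht=\bH^{-1}(\bB^TY+\bO^{-1}\eta),\qquad\ft=b^T\tht.
\]
By (B1), $\bH$ is banded with the same $w$. Conjugacy gives $\theta\mid(Y,\sigma)\sim\mathrm N_J(\tht,\sigma^2\bH^{-1})$. The marginal likelihood of $\sigma$ is proportional to $\sigma^{-n}\exp\{-n\sh^2/(2\sigma^2)\}$, where
\begin{equation}\label{eq:sigmahat}
n\sh^2=(Y-\bB\eta)^T(\bI+\bB\bO\bB^T)^{-1}(Y-\bB\eta).
\end{equation}

The empirical Bayes method sets $\sigma=\sh$. The hierarchical Bayes method gives $\sigma$ a fixed prior distribution whose support contains $\sigma_0$. Any prior with a positive continuous density qualifies, including an inverse gamma prior on $\sigma^2$. We write $\Pi(\cdot\mid Y)$ for either posterior, regarding the law of $\sigma$ in the first case as a point mass at $\sh$. \emph{Every result below covers both methods.}

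Let $a(x)=D^rb(x)$. Under either posterior,
\begin{equation}\label{eq:Z}
D^rf-D^r\ft=\sigma Z,\qquad Z(x)=a(x)^T\zeta,\qquad\zeta\sim\mathrm N_J(0,\bH^{-1}),
\end{equation}
where $\zeta$ is independent of $\sigma$ and its law does not depend on $Y$. Under $P_0$,
\begin{equation}\label{eq:W}
D^r\ft-\E_0D^r\ft=W,\qquad W(x)=a(x)^T\xi,\qquad\xi=\bH^{-1}\bB^T\varepsilon.
\end{equation}
For $x\in I_l$, the vector $a(x)$ is supported on $A_l$. Lemma~\ref{lem:matrix} shows that, for constants $0<C_1<C_2$,
\begin{equation}\label{eq:basic}
C_1\frac nJ\,\bI\le\bH\le C_2\frac nJ\,\bI,\qquad\|a(x)\|\asymp\|a(x)\|_1\asymp\bJ^r.
\end{equation}

\section{Posterior contraction rates}\label{sec:rates}

We begin with the error scale. Its posterior consistency is a hypothesis in the hierarchical Bayes theorems of \cite{YG}, where it is verified for inverse gamma priors or Gaussian errors. In the present setting it always holds.

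\begin{proposition}\label{prop:sigma}
Under \eqref{eq:JP} or \eqref{eq:JS}, $\sh\to\sigma_0$ in $P_0$-probability. Moreover, for every $t>0$ there is $c>0$ such that $\Pi(|\sigma-\sigma_0|>t\mid Y)\le e^{-cn}$ with $P_0$-probability tending to one.
\end{proposition}

\begin{theorem}[Pointwise and $L_2$-contraction]\label{th:point}
Under \eqref{eq:JP}, for every $x\in[0,1]^d$ and $M_n\to\infty$,
\[
\E_0\Pi\big(|D^rf(x)-D^rf_0(x)|>M_n\ep\mid Y\big)\to0.
\]
The same holds with the $L_2$-distance between $D^rf$ and $D^rf_0$.
\end{theorem}

\begin{theorem}[$L_\infty$-contraction]\label{th:sup}
Under \eqref{eq:JS}, there is a constant $M$ such that
\[
\E_0\Pi\big(\|D^rf-D^rf_0\|_\infty>M\es\mid Y\big)\to0.
\]
\end{theorem}

Theorem~\ref{th:point} is Theorem 4.2 and Remark 4.3 of \cite{YG}. Theorem~\ref{th:sup} implies their Theorem 4.4, which has an arbitrary sequence $M_n\to\infty$ in place of $M$.

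\section{Credible sets for $f$ and its derivatives}\label{sec:cred}

For $0<\gamma<1$, let $h_{n,\gamma}(x)$ be the posterior $(1-\gamma)$-quantile of $|D^rf(x)-D^r\ft(x)|$, and let $h_{n,\gamma,\infty}$ be that of $\|D^rf-D^r\ft\|_\infty$. For empirical Bayes, these are $\sh$ times the corresponding quantiles of $|Z(x)|$ and $\|Z\|_\infty$. Hence the sets below are those of \cite{YG} for both methods.

\begin{theorem}[Pointwise credible intervals]\label{th:interval}
Assume \eqref{eq:JP}, and let $x\in[0,1]^d$ and $\gamma_n\to0$. Then the interval $D^r\ft(x)\pm h_{n,\gamma_n}(x)$ contains $D^rf_0(x)$ with $P_0$-probability tending to one. Also $h_{n,\gamma_n}(x)\lesssim\ep\sqrt{\log(1/\gamma_n)}$ with $P_0$-probability tending to one, provided in the hierarchical case that $\log(1/\gamma_n)=o(n)$.
\end{theorem}

\begin{remark}
Theorem 5.1 of \cite{YG} omits the last proviso, but some such condition is necessary. Under an inverse gamma prior, $\sigma Z(x)$ is a Student variable with $\nu=n+O(1)$ degrees of freedom, multiplied by a scale of order $\ep$. The Student density at $u\ge2$ is $\gtrsim u^{-\nu-1}$. For $\gamma_n=e^{-n^2}$ the radius is therefore $\gtrsim e^{n/2}\ep$, which is not $O(n\ep)$. The issue does not arise for the $L_\infty$-results.
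\end{remark}

For an inflation factor $\rho_n$, define the band
\[
\mathcal C_{n,\gamma}^{\rho_n}=\{g:\|g-D^r\ft\|_\infty\le\rho_nh_{n,\gamma,\infty}\}.
\]

\begin{theorem}[$L_\infty$-credible bands]\label{th:band}
Assume \eqref{eq:JS}. There is a constant $\rho_0$ with the following property. If $\gamma\in(0,1)$ is fixed and $\rho_n\ge\rho_0$ for large $n$, then with $P_0$-probability tending to one
\[
D^rf_0\in\mathcal C_{n,\gamma}^{\rho_n}\qquad\text{and}\qquad\rho_nh_{n,\gamma,\infty}\asymp\rho_n\es.
\]
\end{theorem}

This contains Theorem 5.3 of \cite{YG}, which requires $\gamma<1/2$ and, unless the true errors are Gaussian, $\rho_n\to\infty$. As in that paper, the constant inflation factor depends on $R$.

\begin{remark}
The smoothness of $f_0$ is used only through Lemma~\ref{lem:taylor}. For isotropic H\"older balls of any real order $\alpha>0$, the conclusion of that lemma is the usual Taylor estimate. All the results therefore hold for those balls too.
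\end{remark}

\section{Proofs}\label{sec:proofs}

The theorems rest on two lemmas, one for the bias and one for the random terms. Neither involves $\sigma$, and both hold under \eqref{eq:JP} as well as \eqref{eq:JS}.

\begin{lemma}\label{lem:bias}
$\|\E_0D^r\ft-D^rf_0\|_\infty\lesssim\bJ^r\delta_n$.
\end{lemma}

\begin{proof}
Fix $x\in I_l$ and write $a=a(x)$. Let $p(y)=\sum_{s\in\Lambda}D^sf_0(x)(y-x)^s/s!$. Its degree in $y_k$ is less than $\alpha_k\le q_k$. By Lemmas~\ref{lem:cell}(b) and~\ref{lem:taylor}, $p=b^T\vartheta$ on the whole cube, with $\|\vartheta\|_\infty\lesssim1$. Since $r\in\Lambda$, we have $a^T\vartheta=D^rp(x)=D^rf_0(x)$. The bias at $x$ is thus $a^T(\E_0\tht-\vartheta)=a^T\bH^{-1}v$, where
\[
v_j=\sum_{i=1}^nB_j(X_i)\{f_0(X_i)-p(X_i)\}+\{\bO^{-1}(\eta-\vartheta)\}_j.
\]
The last term is $O(1)$, because each row of $\bO^{-1}$ has at most $(2w+1)^d$ nonzero entries, all bounded by $1/c_1$.

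For $m\ge0$, let $\Gamma_m=\{j:\|j-l\|_\infty\le(m+1)w\}$. If $j\in\Gamma_m$, then $B_j$ vanishes outside at most $Q$ cells. These cells contain $\lesssim n/J$ design points, and each such point satisfies $|X_{ik}-x_k|\lesssim(m+1)/J_k$ for all $k$. Put $\bar\alpha=\max_k\alpha_k$. Lemma~\ref{lem:taylor} and $J/n\lesssim\delta_n$ give, with a constant independent of $m$,
\begin{equation}\label{eq:v}
|v_j|\lesssim\frac nJ\,(m+1)^{\bar\alpha}\delta_n,\qquad j\in\Gamma_m.
\end{equation}

Let $\bT=\bI-J\bH/(C_2n)$. By \eqref{eq:basic}, $0\le\bT\le\lambda\bI$ with $\lambda=1-C_1/C_2<1$. Hence
\[
a^T\bH^{-1}v=\frac{J}{C_2n}\sum_{m=0}^\infty(\bT^ma)^Tv.
\]
The vector $a$ is supported on $\Gamma_0$ and $\bT$ is banded, so $\bT^ma$ is supported on $\Gamma_m$. This set has $\lesssim(m+1)^d$ elements, and $\|\bT^ma\|\le\lambda^m\|a\|\lesssim\lambda^m\bJ^r$. By the Cauchy--Schwarz inequality and \eqref{eq:v},
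\[
|a^T\bH^{-1}v|\lesssim\bJ^r\delta_n\sum_{m=0}^\infty\lambda^m(m+1)^{\bar\alpha+d/2}\lesssim\bJ^r\delta_n.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:random}
The processes in \eqref{eq:Z} and \eqref{eq:W} satisfy $\E Z(x)^2\asymp\tau_n^2$ and $\E_0W(x)^2\lesssim\tau_n^2$. With probability tending to one,
\[
\|W\|_\infty\lesssim\tau_n\sqrt{\log n}\qquad\text{and}\qquad\|Z\|_\infty\asymp\tau_n\sqrt{\log n}.
\]
\end{lemma}

\begin{proof}
Since $\bB^T\bB\le\bH$, \eqref{eq:basic} gives for every $u\in\mathbb R^J$
\[
\|\bB\bH^{-1}u\|^2\le u^T\bH^{-1}u\asymp(J/n)\|u\|^2.
\]
Taking $u=a(x)$ proves the two moment bounds. Taking coordinate vectors shows that each $\xi_j$ and each $\zeta_j$ is sub-Gaussian with parameter $\lesssim\sqrt{J/n}$. Each therefore exceeds $t\sqrt{J/n}$ in absolute value with probability at most $2e^{-ct^2}$. Choose $t^2=(2/c)\log n$ and sum over the $J\le n$ coordinates. With probability tending to one, $\|\xi\|_\infty$ and $\|\zeta\|_\infty$ are $\lesssim\sqrt{J\log n/n}$. As $\|a(x)\|_1\lesssim\bJ^r$ for all $x$, both upper bounds follow.

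For the lower bound, pick one point from each cell $I_l$ such that $q_k$ divides $l_k$ for all $k$. Call these points $x^{(1)},\dots,x^{(m)}$; their number is $m\asymp J$. The corresponding sets $A_l$ are disjoint, so the vectors $a(x^{(i)})$ are orthogonal. By \eqref{eq:basic} there is $c_0>0$ such that, for all $u\in\mathbb R^m$,
\[
\mathrm{Var}\Big(\sum_iu_iZ(x^{(i)})\Big)\ge\frac{J}{C_2n}\sum_iu_i^2\|a(x^{(i)})\|^2\ge c_0^2\tau_n^2\|u\|^2.
\]
Thus $(Z(x^{(i)}))_i$ has the law of $c_0\tau_nV+V'$, where $V\sim\mathrm N_m(0,\bI)$ and $V'$ is an independent normal vector. Among intervals of a given length, the centered one has the largest standard normal probability. Conditioning on $V'$ therefore gives
\[
\PP(\|Z\|_\infty\le c_0\tau_nt)\le\PP(|V_1|\le t)^m\le\exp\{-m\,\PP(|V_1|>t)\}.
\]
At $t=\sqrt{\log m}\asymp\sqrt{\log n}$ we have $\PP(|V_1|>t)\gtrsim(m\log m)^{-1/2}$, so the right side tends to zero.
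\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sigma}]
Let $\widehat\varepsilon=Y-\bB\tht$. The definition of $\tht$ gives $\bB^T\widehat\varepsilon=\bO^{-1}(\tht-\eta)$, and hence $Y-\bB\eta=(\bI+\bB\bO\bB^T)\widehat\varepsilon$. Substituting in \eqref{eq:sigmahat} yields the familiar ridge regression identity
\[
\sh^2=n^{-1}\|\widehat\varepsilon\|^2+n^{-1}(\tht-\eta)^T\bO^{-1}(\tht-\eta).
\]
Lemmas~\ref{lem:bias} and~\ref{lem:random} with $r=0$ show that $\|\ft-f_0\|_\infty\to0$ in probability. Since $n^{-1/2}\|\widehat\varepsilon-\varepsilon\|\le\|\ft-f_0\|_\infty$, the first term tends to $\sigma_0^2$ by the law of large numbers. By Lemma~\ref{lem:cell}(b), the second is $\lesssim(J/n)(\|\ft\|_\infty+1)^2$, which tends to zero in probability. This proves the first assertion, and with it the second for empirical Bayes.

In the hierarchical case, the marginal likelihood is proportional to $e^{-n\phi(\sigma/\sh)}$, where $\phi(u)=\log u+(u^{-2}-1)/2$. This function is strictly decreasing on $(0,1]$, strictly increasing on $[1,\infty)$, and zero at $1$. So there are $c>0$ and a neighborhood $U$ of $\sigma_0$ such that, whenever $\sh\in U$,
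\[
\phi(\sigma/\sh)\ge3c\ \text{ if }|\sigma-\sigma_0|>t,\qquad\phi(\sigma/\sh)\le c\ \text{ if }\sigma\in U.
\]
On the event $\sh\in U$, Bayes' formula gives $\Pi(|\sigma-\sigma_0|>t\mid Y)\le e^{-2cn}/\Pi(U)$, which is at most $e^{-cn}$ for large $n$.
\end{proof}

In particular, with $P_0$-probability tending to one,
\begin{equation}\label{eq:sigma}
\Pi(\sigma_0/2\le\sigma\le2\sigma_0\mid Y)\ge1-e^{-cn}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:point}]
Lemmas~\ref{lem:bias} and~\ref{lem:random} and \eqref{eq:balance} give, uniformly in $x$,
\begin{equation}\label{eq:mse}
\E_0\{D^r\ft(x)-D^rf_0(x)\}^2\lesssim\ep^2,\qquad\E Z(x)^2\asymp\ep^2.
\end{equation}
By \eqref{eq:sigma} we may restrict the posterior to $\sigma\le2\sigma_0$. There $|D^rf-D^rf_0|\le|D^r\ft-D^rf_0|+2\sigma_0|Z|$, and Markov's inequality applies. For the $L_2$-distance, first integrate \eqref{eq:mse} over $x$.
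\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sup}]
Write $\epsilon=\es$. By Lemmas~\ref{lem:bias} and~\ref{lem:random} and \eqref{eq:balance}, there is a constant $K$ such that $\PP(\epsilon/K\le\|Z\|_\infty\le K\epsilon)\to1$ and, with $P_0$-probability tending to one,
\begin{equation}\label{eq:center}
\|D^r\ft-D^rf_0\|_\infty\le K\epsilon.
\end{equation}
Let $\mathcal E_n$ be the event that \eqref{eq:sigma} and \eqref{eq:center} both hold, so that $P_0(\mathcal E_n)\to1$. On $\mathcal E_n$, \eqref{eq:Z} gives
\begin{equation}\label{eq:shell}
\Pi\Big(\frac{\sigma_0\epsilon}{2K}\le\|D^rf-D^r\ft\|_\infty\le2K\sigma_0\epsilon\Bigm|Y\Big)\ge1-o(1),
\end{equation}
where the $o(1)$ term is deterministic. The triangle inequality now proves the theorem with $M=K(1+2\sigma_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:interval}]
Write $h=h_{n,\gamma_n}(x)$, and let $z_\gamma$ be the upper $\gamma$-quantile of the standard normal law. On the event \eqref{eq:sigma}, with $Y$ held fixed,
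\[
\gamma_n\ge\Pi(\sigma|Z(x)|>h\mid Y)\ge\tfrac12\PP(|Z(x)|>2h/\sigma_0).
\]
By \eqref{eq:mse}, this gives $h\gtrsim z_{\gamma_n}\ep$. Markov's inequality and \eqref{eq:mse} then bound the probability of noncoverage by $O(z_{\gamma_n}^{-2})+o(1)$, which tends to zero.

Next, $\Pi(\sigma>2\sigma_0\mid Y)\le\gamma_n/2$ with probability tending to one. For empirical Bayes this follows from the consistency of $\sh$, and for hierarchical Bayes from \eqref{eq:sigma} and the proviso. On that event $h\lesssim z_{\gamma_n/4}\,\ep\lesssim\ep\sqrt{\log(1/\gamma_n)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:band}]
For large $n$, the $o(1)$ term in \eqref{eq:shell} is less than $\min(\gamma,1-\gamma)$. On $\mathcal E_n$ we then have
\[
\frac{\sigma_0}{2K}\,\es\le h_{n,\gamma,\infty}\le2K\sigma_0\,\es,
\]
which is the assertion about the radius. If $\rho_n\ge\rho_0=2K^2/\sigma_0$, the radius is at least $K\es$. By \eqref{eq:center}, the band contains $D^rf_0$.
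\end{proof}

\section{Appendix}

Let $\mathcal P$ be the $Q$-dimensional space of polynomials whose degree in the $k$th variable is less than $q_k$ for each $k$. Write $\|g\|_I=\sup_{y\in I}|g(y)|$.

\begin{lemma}\label{lem:cell}
Let $I=I_l$ be a cell and let $g=b^T\theta$.
\begin{itemize}
\item[(a)] $\|D^sg\|_I\lesssim\bJ^s\|g\|_I$ for every $s\in\mathbb N_0^d$.
\item[(b)] $\max_{j\in A_l}|\theta_j|\asymp\|g\|_I$, and hence $\|\theta\|_\infty\asymp\|g\|_\infty$. Moreover, every member of $\mathcal P$ has the form $b^T\vartheta$ on $[0,1]^d$.
\item[(c)] If \eqref{eq:count} holds with a sufficiently large constant $L$, then $\sum_{i:X_i\in I}g(X_i)^2\asymp(n/J)\|g\|_I^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) On $I$, the function $g$ agrees with a member of $\mathcal P$. Differentiation is a bounded operator on the finite-dimensional space $\mathcal P$, normed by the supremum over the unit cube. Rescale the unit cube to $I$, whose sides are $\asymp1/J_k$.

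(b) By (B1), $\|g\|_I\le\max_{j\in A_l}|\theta_j|$. For the converse, fix $x\in I$ and $s$ with $s_k<q_k$ for all $k$. Differentiate (B2) for direction $k$ a total of $q_k-1-s_k$ times in $x_k$, and multiply the $d$ identities. This gives
\[
(y-x)^s=\sum_jc_{j,s}B_j(y),\qquad y\in[0,1]^d,
\]
which proves the last assertion. Each $c_{j,s}$ is a fixed linear combination of products that contain, for each $k$, exactly $s_k$ differences between a knot and $x_k$. For $j\in A_l$ these differences are $O(1/J_k)$, so $|c_{j,s}|\lesssim1/\bJ^s$.

The $Q$ functions $B_j$, $j\in A_l$, thus span $\mathcal P$ on $I$, and so are linearly independent there. Expanding $g$ on $I$ in powers of $y-x$ and comparing coefficients gives $\theta_j=\sum_sc_{j,s}D^sg(x)/s!$ for $j\in A_l$. By (a), $|\theta_j|\lesssim\|g\|_I$.

(c) The upper bound is immediate from \eqref{eq:count}. By (a) with $s=e_1,\dots,e_d$, the oscillation of $g$ on each of the $L^d$ boxes of $I$ is at most $C\|g\|_I/L$. Here $C$ depends only on $d$, the orders and the quasi-uniformity constants. Fix $L\ge2C$. On one of the boxes the supremum of $|g|$ equals $\|g\|_I$, and so $|g|\ge\|g\|_I/2$ throughout that box. By \eqref{eq:count}, it contains $\gtrsim n/J$ design points.
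\end{proof}

\begin{lemma}\label{lem:matrix}
The bounds \eqref{eq:basic} hold.
\end{lemma}

\begin{proof}
Summing parts (b) and (c) of Lemma~\ref{lem:cell} over the cells gives
\[
\|\bB\theta\|^2\asymp\frac nJ\sum_l\max_{j\in A_l}\theta_j^2\asymp\frac nJ\|\theta\|^2.
\]
Since $0\le\bO^{-1}\le c_1^{-1}\bI$ and $J\le n$, the bounds on $\bH$ follow.

Let $x\in I_l$. The vector $a(x)$ has at most $Q$ nonzero entries, so $\|a(x)\|\asymp\|a(x)\|_1$. Each entry is $O(\bJ^r)$, by Lemma~\ref{lem:cell}(a) with $g=B_j$. For the lower bound, note that $r_k<\alpha_k\le q_k$, so we can write $(y-x)^r=b(y)^T\vartheta$. By Lemma~\ref{lem:cell}(b), $|\vartheta_j|\lesssim1/\bJ^r$ for $j\in A_l$. Applying $D^r$ at $y=x$ gives $r!=a(x)^T\vartheta\lesssim\|a(x)\|_1/\bJ^r$.
\end{proof}

\begin{lemma}\label{lem:taylor}
Let $\|f_0\|_{\alpha,\infty}\le R$, $x\in[0,1]^d$ and $p(y)=\sum_{s\in\Lambda}D^sf_0(x)(y-x)^s/s!$. Then $\|p\|_\infty\lesssim1$ and
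\[
|f_0(y)-p(y)|\lesssim\max_k|y_k-x_k|^{\alpha_k},\qquad y\in[0,1]^d.
\]
\end{lemma}

\begin{proof}
The first bound holds because $|D^sf_0(x)|\le R$ for $s\in\Lambda$. For the second, we expand in one variable at a time. Let $\Lambda_k=\{s\in\Lambda:s_i=0\text{ for }i>k\}$ and
\[
S_k=\sum_{s\in\Lambda_k}D^sf_0(x_1,\dots,x_k,y_{k+1},\dots,y_d)\frac{(y-x)^s}{s!},
\]
so that $S_0=f_0(y)$ and $S_d=p(y)$.

Fix $k\ge1$. For $s\in\Lambda_{k-1}$, put $g_s(t)=D^sf_0(x_1,\dots,x_{k-1},t,y_{k+1},\dots,y_d)$. By Definition~\ref{def:holder}, $g_s$ and $g_s^{(\alpha_k)}$ are bounded by $R$ on $[0,1]$. The derivatives of intermediate order are then $O(1)$ as well. Indeed, let $\pi$ be the Taylor polynomial of $g_s$ at $0$ of degree $\alpha_k-1$. The derivatives of $g_s-\pi$ of orders $0,\dots,\alpha_k$ are bounded by $R$. Hence $|\pi|\le2R$ on $[0,1]$, and the derivatives of $\pi$ are $O(1)$ by finite dimensionality.

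Let $m_s\in\{1,\dots,\alpha_k\}$ be the least integer $m\ge0$ with $s+me_k\notin\Lambda$. Then $\Lambda_k$ consists of the indices $s+ie_k$ with $s\in\Lambda_{k-1}$ and $0\le i<m_s$. By the univariate Taylor theorem,
\begin{align*}
|S_{k-1}-S_k|&\le\sum_{s\in\Lambda_{k-1}}\frac{|(y-x)^s|}{s!}\,\Big|g_s(y_k)-\sum_{i<m_s}g_s^{(i)}(x_k)\frac{(y_k-x_k)^i}{i!}\Big|\\
&\lesssim\sum_{s\in\Lambda_{k-1}}|(y-x)^{s+m_se_k}|.
\end{align*}
Put $u=\max_i|y_i-x_i|^{\alpha_i}\le1$. Every $s'\notin\Lambda$ satisfies $|(y-x)^{s'}|\le u^{\sum_is'_i/\alpha_i}\le u$. Thus $|S_{k-1}-S_k|\lesssim u$, and summing over $k$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Anderson}
Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} \textbf{6} 170--176.

\bibitem{Castillo}
Castillo, I. (2014). On Bayesian supremum norm contraction rates. \emph{Ann. Statist.} \textbf{42} 2058--2091.

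\bibitem{CFF}
Cattaneo, M. D., Farrell, M. H. and Feng, Y. (2020). Large sample properties of partitioning-based series estimators. \emph{Ann. Statist.} \textbf{48} 1718--1741.

\bibitem{CC}
Chen, X. and Christensen, T. M. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. \emph{J. Econometrics} \textbf{188} 447--465.

\bibitem{deBoor}
de Boor, C. (2001). \emph{A Practical Guide to Splines}, revised ed. Springer, New York.

\bibitem{DMS}
Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. \emph{Math. Comp.} \textbf{43} 491--499.

\bibitem{GN}
Gin\'e, E. and Nickl, R. (2011). Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$. \emph{Ann. Statist.} \textbf{39} 2883--2911.

\bibitem{Huang}
Huang, J. Z. (2003). Local asymptotics for polynomial spline regression. \emph{Ann. Statist.} \textbf{31} 1600--1635.

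\bibitem{LG}
Li, W. and Ghosal, S. (2018). Posterior contraction and credible sets for filaments of regression functions. arXiv:1803.03898.

\bibitem{Marsden}
Marsden, M. J. (1970). An identity for spline functions with applications to variation-diminishing spline approximation. \emph{J. Approx. Theory} \textbf{3} 7--49.

\bibitem{Nychka}
Nychka, D. (1995). Splines as local smoothers. \emph{Ann. Statist.} \textbf{23} 1175--1197.

\bibitem{Peng}
Peng, J. (2026). Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358.

\bibitem{SK}
Schwarz, K. and Krivobokova, T. (2016). A unified framework for spline estimators. arXiv:1602.06318.

\bibitem{Tsybakov}
Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer, New York.

\bibitem{YBP}
Yang, Y., Bhattacharya, A. and Pati, D. (2017). Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753.

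\bibitem{YK}
Yano, K. and Kato, K. (2018). On frequentist coverage errors of Bayesian credible sets in moderately high dimensions. arXiv:1803.03450.

\bibitem{YG}
Yoo, W. W. and Ghosal, S. (2016). Supremum norm posterior contraction and credible sets for nonparametric multivariate regression. \emph{Ann. Statist.} \textbf{44} 1069--1102. arXiv:1411.6716.

\bibitem{YGmode}
Yoo, W. W. and Ghosal, S. (2016). Bayesian mode and maximum estimation and accelerated rates of contraction. arXiv:1608.03913.

\bibitem{YV}
Yoo, W. W. and van der Vaart, A. W. (2017). The Bayes Lepski's method and credible bands through volume of tubular neighborhoods. arXiv:1711.06926.

\bibitem{ZSW}
Zhou, S., Shen, X. and Wolfe, D. A. (1998). Local asymptotics for regression splines and confidence regions. \emph{Ann. Statist.} \textbf{26} 1760--1782.

\end{thebibliography}
\end{document}
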